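# The Regret of the Online Interior-Point Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hazan and Megiddo proposed an online algorithm that multiplies the last gradient by the inverse Hessian of a $\vartheta$-self-concordant barrier. We determine the best regret that can be obtained by choosing its step sizes. With non-increasing step sizes the answer is $\Theta((\vartheta T\log T)^{2/3})$. With the originally proposed step size the regret is linear on a fixed three-dimensional set, contrary to the stated guarantee. Square-root regret requires step sizes that *increase*: the schedule $1/\sqrt{3(T-t)+1}$ attains the optimal order $\Theta(\vartheta\sqrt T\log T)$. The optimal regret over sub-intervals is $\Theta(T/\log T)$. We also give a modified step that still solves one linear system per round. For $T\ge\vartheta^2$ it has regret $O(\sqrt T)$ over every sub-interval, with no factor of $\vartheta$ or $\log T$.

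## 1 Introduction

Projections are often the most expensive part of online gradient descent [17]. If the decision set has a self-concordant barrier $\beta$, they can be avoided by the update

$$x_{t+1}=x_t-\eta_t\,[\nabla^2\beta(x_t)]^{-1}\nabla f_t(x_t).\tag{1}$$

This online version of Dikin's affine-scaling step [5] is due to Hazan and Megiddo [10]. They state that a constant step size gives regret $O(\sqrt{\vartheta T\log T})$, both overall and over every sub-interval.

In this paper we ask how the step sizes in (1) should be chosen, and what the best choice achieves. Up to a second-order error, (1) is mirror descent with link function $\nabla\beta$, so one might expect the usual tuning to work. The error is indeed small in the local norm. Near the boundary, however, the comparator is very far away in that norm. We show that an adversary can use the error to hold the player near the boundary while the losses point away from it. Increasing step sizes compensate for this effect, and non-increasing ones cannot.

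### 1.1 Formal problem statement

**Online convex optimization.** The decision set $\mathcal K\subset\mathbb R^n$ is a convex body of diameter $\Delta$. In round $t=1,\dots,T$ the player chooses $x_t\in\mathcal K$, pays $f_t(x_t)$, and observes $g_t=\nabla f_t(x_t)$. The losses are convex, and their gradients have norm at most a known bound $G$. We scale the losses so that $G\Delta=1$. For other units, multiply all regret bounds by $G\Delta$.

**Regret minimization.** The regret over an interval $I\subseteq\{1,\dots,T\}$ is
$$\max_{x^*\in\mathcal K}\ \sum_{t\in I}[f_t(x_t)-f_t(x^*)].$$
The *regret* refers to $I=\{1,\dots,T\}$. The *adaptive regret* is the maximum over all intervals.

**Step-size rules.** A *rule* chooses $\eta_t\in(0,1]$ deterministically from $T,\mathcal K,\beta$ and $g_1,\dots,g_t$. It must be continuous in $g_t$ and is otherwise arbitrary. Fixed schedules and scalar AdaGrad-type step sizes are examples. A rule is *non-increasing* if $\eta_{t+1}\le\eta_t$ in every play.

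### 1.2 Previous algorithms

**Barriers as regularizers.** Abernethy, Hazan and Rakhlin [1] follow a barrier-regularized leader with one Newton step per round. Their regret bound depends on $\vartheta$. Gatmiry and Mhammedi [7] add a quadratic to the barrier and obtain regret $O(\sqrt{T\log T})$ for large $T$, while inverting the Hessian only rarely. Neither bound covers sub-intervals.

Adaptive regret can be obtained by combining logarithmically many copies of such an algorithm [4], with a further logarithmic loss. It can also be obtained from a separation oracle [6], at the price of a factor equal to the ratio of the outer and inner radii of $\mathcal K$.

**Barriers as link functions.** Update (1) is an Euler discretization of mirror flow, a viewpoint developed in [9]. Ghai, Lu and Hazan [8] treat a related discretization as perturbed mirror descent and prove an $O(T^{2/3})$ upper bound. They assume bounded derivatives of the regularizer, which excludes barriers. Offline, affine scaling is known to fail on some semidefinite programs [13].

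The analysis of (1) in [10] has a gap. The proof of Proposition 8 there bounds the spectral norm of $[\nabla^2\beta(x_t)]^{-1}\nabla^2\beta(z)-I$ by its eigenvalues, although this matrix need not be symmetric.

**Varying step sizes.** Orabona and Pál [15] show that mirror descent with decreasing step sizes can fail when the Bregman divergence is unbounded. We use their idea of driving the player away and then reversing the losses. That idea alone does not hurt a constant step size.

Increasing learning rates come from the bandit literature [2, 3]. The closest precedent for our upper bound is the work of Lee, Luo, Wei and Zhang [11], who use them to cancel a local norm of the comparator that arises from estimation variance.

### 1.3 The new contribution compared to previous work

Theorem 3 gives matching upper and lower bounds for (1), including the dependence on $\vartheta$ and the logarithms. It shows that increasing step sizes are polynomially better than all non-increasing ones, and that no rule attains either guarantee stated in [10]. The main tool is a three-dimensional set on which the adversary can steer the iterates exactly and profit from the discretization error in every round.

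Theorem 9 shows that the goal of [10] can nevertheless be reached with one linear system per round. For $T\ge\vartheta^2$, it removes the logarithm from the regret bound of [7] and extends the bound to all sub-intervals.

## 2 Preliminaries

**Self-concordant barrier.** A convex $C^3$ function $\beta:\operatorname{int}\mathcal K\to\mathbb R$ is a $\vartheta$-self-concordant barrier, $\vartheta\ge1$, if it tends to infinity at the boundary and its restriction to every line satisfies $|\beta'''|\le2(\beta'')^{3/2}$ and $(\beta')^2\le\vartheta\beta''$. Its minimizer is the *analytic center*. Its Bregman divergence is
$$B(u,x)=\beta(u)-\beta(x)-\nabla\beta(x)^\top(u-x).$$

**The Dikin ellipsoid.** Write $H(x)=\nabla^2\beta(x)$, $H_t=H(x_t)$ and $\|h\|_x=(h^\top H(x)h)^{1/2}$. The dual norm is $\|\cdot\|_x^*$, and $\|\cdot\|$ is Euclidean. The following facts are standard [14, Sections 4.1–4.2].

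**Proposition 1.** *Let $x,z\in\operatorname{int}\mathcal K$ and $u\in\mathcal K$.*

*(i) If $r=\|h\|_x<1$, then $x+h\in\operatorname{int}\mathcal K$ and $(1-r)^2H(x)\preceq H(x+h)\preceq(1-r)^{-2}H(x)$.*

*(ii) If $\rho=\|z-x\|_x$, then $B(z,x)\ge\rho-\ln(1+\rho)$ and $[\nabla\beta(z)-\nabla\beta(x)]^\top(z-x)\ge\rho^2/(1+\rho)$.*

*(iii) We have $\nabla\beta(x)^\top(u-x)\le\vartheta$, and $\beta((1-\delta)u+\delta x)\le\beta(x)+\vartheta\ln(1/\delta)$ for $0<\delta\le1$.*

**Corollary 2.** *Let $r=\|h\|_x<1$ and $e=\nabla\beta(x+h)-\nabla\beta(x)-H(x)h$. Then*
$$\|e\|_x^*\le\frac{r^2}{1-r},\qquad \|e\|_{x+h}^*\le\frac{r^2}{(1-r)^2}.$$

*Proof.* By (i), $\|e\|_x^*\le\int_0^1[(1-sr)^{-2}-1]\,r\,ds=r^2/(1-r)$. Another application of (i) changes the norm. ∎

## 3 Algorithm and regret bounds

### 3.1 The algorithm and its performance

> **Algorithm 1** (the step of [10], with variable step sizes)
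>
> 1. Let $x_1$ be the analytic center.
> 2. For $t=1,\dots,T$: play $x_t$, observe $g_t$, and set $x_{t+1}=x_t-\eta_tH_t^{-1}g_t$.

**Theorem 3.** *Let $T$ exceed a suitable absolute constant, and let $14\le\vartheta\le T^{1/3}$. The best worst-case performance of Algorithm 1 is as follows.*

| | non-increasing rules | all rules |
|---|---|---|
| regret | $\Theta\big((\vartheta T\ln T)^{2/3}\big)$ | $\Theta\big(\vartheta\sqrt T\ln T\big)$ |
| adaptive regret | $\Theta(T)$ | $\Theta(T/\ln T)$ |

*Each upper bound holds for every $(\mathcal K,\beta)$, with a schedule depending only on $T$ and $\vartheta$. Each lower bound holds for every rule in the class, with linear losses, on a pair $(\mathcal K,\beta)$ depending only on $\vartheta$.*

The original tuning is covered by a separate statement.

**Theorem 4.** *There is a fixed body in $\mathbb R^3$, with a $5$-self-concordant barrier, on which every constant step size $\eta\in(0,1]$ has worst-case regret $\Omega(\min\{T,\eta^2T^2\})$ for all $T\ge4$.*

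The step size in [10, Theorem 5] satisfies $\eta^2T\ge1/10$, so its worst-case regret is linear. The rest of this section proves Theorems 3 and 4. We do not optimize constants.

### 3.2 Validity

The unit Dikin ellipsoid lies in $\mathcal K$, so its semi-axes have length at most $\Delta/2$. Hence $\|g_t\|_{x_t}^*\le1/2$, and
$$\|x_{t+1}-x_t\|_{x_t}\le\eta_t/2\le1/2.\tag{2}$$
By Proposition 1(i), all iterates are interior points.

### 3.3 A bound dependent on Bregman divergence

Put $\ell_t(u)=g_t^\top(x_t-u)$. Then $f_t(x_t)-f_t(u)\le\ell_t(u)$ and $|\ell_t(u)|\le1$.

**Proposition 5.** *Fix $u\in\operatorname{int}\mathcal K$ and let $\Phi_t=1+B(u,x_t)$. Then*
$$\Phi_{t+1}\le(1+\eta_t^2)\,\Phi_t-\eta_t\ell_t(u).\tag{3}$$

*Proof.* Let $h=x_{t+1}-x_t$, $r=\|h\|_{x_t}$ and $\rho=\|u-x_t\|_{x_t}$, and let $e$ be as in Corollary 2. By (2), $\|e\|^*_{x_t}\le2r^2$. Expanding the divergences and using $H_th=-\eta_tg_t$ gives
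$$\begin{aligned}\Phi_{t+1}-\Phi_t&=-B(x_{t+1},x_t)-(H_th+e)^\top(u-x_t-h)\\&\le-\eta_t\ell_t(u)+r^2+2r^2(\rho+\tfrac12)\\&=-\eta_t\ell_t(u)+2r^2(1+\rho).\end{aligned}$$
Since $\ln(1+\rho)\le(1+\rho)/2$, Proposition 1(ii) gives $1+\rho\le2\Phi_t$. Finally, $4r^2\le\eta_t^2$ by (2). ∎

The error in (3) multiplies the potential. It can therefore be absorbed by giving the potential a decreasing weight $1/\eta_t$.

**Proposition 6.** *Let $\Lambda=1+\vartheta\ln T$.*

*(i) The schedule $\eta_t=(3(T-t)+1)^{-1/2}$ has regret at most $2\Lambda\sqrt T+1$.*

*(ii) If $\Lambda^2\le T$, the constant step $\eta=\Lambda^{1/3}T^{-2/3}$ has regret at most $7(\Lambda T)^{2/3}+1$.*

*(iii) If $\ln T\ge20$ and $\varepsilon=\ln T/(10T)$, the schedule $\eta_t=T^{-1/2}(1+\varepsilon)^{t-T}$ has adaptive regret at most $\Lambda T^{0.6}+40T/\ln T+1$.*

*Proof.* Replace the comparator $x^*$ by $u=(1-1/T)x^*+x_1/T$. This changes the regret over any interval by at most $1$. Since $\nabla\beta(x_1)=0$, Proposition 1(iii) gives $\Phi_1\le\Lambda$. Extend each schedule to $t=0$ by its formula, and put $V_t=\Phi_t/\eta_{t-1}$.

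(i) We have $(\eta_t^{-1}+\eta_t)^2\le\eta_t^{-2}+3=\eta_{t-1}^{-2}$. Dividing (3) by $\eta_t$ therefore gives $\ell_t(u)\le V_t-V_{t+1}$. The sum is at most $V_1\le\Lambda\sqrt{3T+1}$.

(ii) Here $\eta^2T\le1$, so (3) and $|\ell_t(u)|\le1$ imply $\Phi_t\le3(\Lambda+\eta T)$. Summing (3),
$$\sum_t\ell_t(u)\le\frac\Lambda\eta+\eta\sum_t\Phi_t\le\frac{4\Lambda}\eta+3\eta^2T^2=7(\Lambda T)^{2/3}.$$

(iii) Here $\eta_t^2\le\varepsilon/2$, so (3) gives $V_{t+1}\le(1-\varepsilon/4)V_t-\ell_t(u)$. Thus the sum of $\ell_t(u)$ over an interval starting at $s$ is at most $V_s$. The same recursion gives $V_s\le V_1+4/\varepsilon$, and $V_1\le\Lambda T^{0.6}$. ∎

For an arbitrary interior starting point, the same proof applies with $\Delta\|\nabla\beta(x_1)\|$ added to $\Lambda$.

### 3.4 Steering the iterates

We now show that an adversary can realize the multiplicative error in (3). Let
$$\mathcal K_0=\{(p,a,b):\ 0\le p,b\le1,\ \ 0\le a\le\sqrt{pb}\,\}.$$
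This is the set of entrywise nonnegative, positive semidefinite $2\times2$ matrices with diagonal entries at most $1$. We use its standard barrier
$$\beta_0=-\ln(pb-a^2)-\ln a-\ln(1-p)-\ln(1-b),$$
which has parameter $5$. For $m\ge1$, let $\mathcal K_m=\mathcal K_0\times[0,m^{-1/2}]^m$, and add the logarithmic barrier of the cube. The parameter is then $5+2m$ and the diameter is $2$.

The adversary will keep the first three coordinates on the surface
$$\mathcal M=\{(p,a,b):\ a=\sqrt{pb/3},\ \ \tfrac12\le p\le\tfrac7{10},\ \ 0<b\le\tfrac35\}.$$
On $\mathcal M$,
$$\nabla\beta_0=\Big(\frac1{1-p}-\frac3{2p},\ \ 0,\ \ \frac1{1-b}-\frac3{2b}\Big).$$
So the analytic center is the point of $\mathcal M$ with $p=b=3/5$.

Define the *charge* of a point to be $q=Q(b)$, where
$$Q(b)=\int_b^{3/5}w(s)\,ds,\qquad w(s)=(1-s)\Big[\frac3{2s^2}+\frac1{(1-s)^2}\Big].$$
For $0<s\le3/5$ we have $s/(1-s)\le3/2$, and therefore
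$$\tfrac12\le s^2w(s)\le\tfrac32,\qquad s^2w'(s)=-\frac3s+\frac32+\frac{s^2}{(1-s)^2}<0.\tag{4}$$
Thus $Q$ is a decreasing convex bijection from $(0,3/5]$ onto $[0,\infty)$, and $Q(b)\le3/(2b)$. The initial charge is $0$.

We use the two comparators $u^+=(3/5,0,1)$ and $u^-=(3/5,0,0)$, both with all cube coordinates equal to zero. Put
$$c=10^{-3},\qquad A_t=\eta_1+\dots+\eta_t.$$

**Proposition 7.** *Fix any rule on $\mathcal K_m$, $m\ge0$. In each round, the adversary may prescribe the next charge $q_{t+1}\ge0$ as any continuous function of $\eta_t$ satisfying $|q_{t+1}-q_t|\le c\eta_t$. These charges are produced by linear losses with $\|g_t\|\le1/4$ and*
$$\ell_t(u^+)\ge\frac{q_t-q_{t+1}}{\eta_t}+c^2\min\{1,\eta_tq_t\}.\tag{5}$$
*If $m\ge1$ and $q_{t+1}\ge q_t$, then also*
$$\ell_t(u^-)\ge\frac1{16+2A_t/m}.\tag{6}$$

*Proof.* First suppose that $\eta=\eta_t$ is known to the adversary. We choose the next point and then define the loss that leads to it.

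*The next point.* Let $(p,a,b)\in\mathcal M$ have charge $q$, and let $q'$ be the prescribed charge. Write the next point as
$$(p',a',b')=\big(p(1+\delta_p),\ a(1+\delta_a),\ b(1+\delta_b)\big).$$
Take $b'=Q^{-1}(q')$. By (4), $|1/b'-1/b|\le2c\eta$, and so $|\delta_b|\le3c\eta b$. Put
$$\mu=\min\{\eta,b\},\qquad\sigma=12c\sqrt{\eta\mu}.$$
Take $\delta_p=-\sigma$ if $p\ge3/5$, and $\delta_p=\sigma$ otherwise. Finally take $a'=\sqrt{p'b'/3}$. Since $\sigma\le0.012$, the new point lies in $\mathcal M$.

The curvature of $\mathcal M$ enters through the quantity
$$\kappa=\frac{\delta_p+\delta_b}2-\delta_a=\frac{(\delta_p-\delta_b)^2}{2\big(\sqrt{1+\delta_p}+\sqrt{1+\delta_b}\big)^2}.$$
Since $\mu\ge\eta b$, we have $|\delta_b|\le\sigma/4$. The last denominator lies in $[7,9]$. Hence $\sigma^2/16\le\kappa\le\sigma^2/4$, that is,
$$9c^2\eta\mu\le\kappa\le36c^2\eta\mu.\tag{7}$$

*The loss.* On $\mathcal M$, the Hessian of $-\ln(pb-a^2)-\ln a$, multiplied on both sides by $\operatorname{diag}(p,a,b)$, equals
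$$\begin{pmatrix}9/4&-3/2&3/4\\-3/2&3&-3/2\\3/4&-3/2&9/4\end{pmatrix}.$$
The gradient $g=-\eta^{-1}\nabla^2\beta_0(x)(x'-x)$ moves the player from $x=(p,a,b)$ to $x'=(p',a',b')$. Its components satisfy
$$\begin{aligned}\eta g_p&=-\frac{3(\delta_p+\kappa)}{2p}-\frac{p\,\delta_p}{(1-p)^2},\\ \eta g_a&=\frac{3\kappa}a,\\ \eta g_b&=-\frac{3(\delta_b+\kappa)}{2b}-\frac{b\,\delta_b}{(1-b)^2}.\end{aligned}\tag{8}$$
From (7), $|\delta_b|\le3c\eta b$ and $a\ge\sqrt{b/6}$ we obtain
$$|g_p|\le11\sigma/\eta\le132c,\qquad|g_a|\le108c^2\sqrt{6b}\le c,\qquad|g_b|\le12c.$$
Give each cube coordinate the gradient $1/(8\sqrt m)$. The full gradient has norm at most $(0.145^2+0.125^2)^{1/2}<1/4$.

*The regret in $\mathcal K_0$.* The sign of $\delta_p$ was chosen so that $\delta_p(p-3/5)\le0$. By (8),
$$\eta\,[\,g_p(p-\tfrac35)+g_aa\,]\ge-\tfrac32\kappa+3\kappa=\tfrac32\kappa.\tag{9}$$
By (8) and the convexity of $Q$,
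$$\eta g_b(b-1)=w(b)(b'-b)+\frac{3\kappa(1-b)}{2b}\ge q-q'+\frac{3\kappa(1-b)}{2b}.$$
These two bounds add up to $q-q'+3\kappa/(2b)$. By (7) and $q\le3/(2b)$,
$$\frac{3\kappa}{2b\eta}\ge9c^2\min\Big\{\frac{3\eta}{2b},\frac32\Big\}\ge c^2\min\{\eta q,1\}.$$
The contribution of the cube is nonnegative, so (5) follows.

If $q'\ge q$, then $\delta_b\le0$, and (8) gives $\eta g_bb\ge-3\kappa/2$. Together with (9), this shows that $\mathcal K_0$ contributes nonnegatively to $\ell_t(u^-)$.

*The regret in the cube.* All cube coordinates have a common value $y_t/\sqrt m$, and together they contribute $y_t/8$. We have $y_1=1/2$ and $y_{t+1}\ge y_t-\eta_ty_t^2/(8m)$. Hence $1/y_{t+1}\le1/y_t+\eta_t/(4m)$, which gives (6).

*Rules that depend on $g_t$.* Fix the history, and let $\varphi(g)$ be the step size that the rule assigns to the gradient $g$. On the ball $\|g\|\le1/4$, the function $\varphi$ has a positive minimum $\eta_{\min}$. The gradient $g(\eta)$ constructed above is continuous in $\eta$. So $\eta\mapsto\varphi(g(\eta))$ has a fixed point in $[\eta_{\min},1]$, and the adversary uses the corresponding gradient. ∎

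We name three moves of the adversary. The *gain* of a round is $\ell_t(u^+)$, and the bounds below follow from (5).

- **Charge:** $q_{t+1}=q_t+c\eta_t$. The gain is at least $-c$.
- **Hold:** $q_{t+1}=q_t$. The gain is at least $c^2\min\{1,\eta_tq_t\}$.
- **Discharge:** $q_{t+1}=\max\{0,q_t-c\eta_t\}$. If the initial charge is $q$ and all steps are at most $\alpha$, then $N$ such rounds gain at least $\min\{cN,q/\alpha\}$. Indeed, either every round releases $c\eta_t$, or all of $q$ is released.

The adversary can end a play early by using zero losses. Since the rule is deterministic, the whole loss sequence can be fixed in advance.

### 3.5 The cost of small steps

Fix a rule on $\mathcal K_m$ and let $R$ be its worst-case regret. Fix also one play in which the adversary always charges, and call it the *charging play*. From now on, $A_t$ refers to this play.

**Proposition 8.** *Let $m\ge1$, let $T$ be sufficiently large, and suppose that $R\le T^{0.9}$. If $A_t\le S(R+t)$ for all $t\le T^{0.99}$, then*
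$$R\ge\frac{m\ln T}{100\,S}.$$

*Proof.* Put $L=m/S$. By (6),
$$R\ge\sum_{t\le T^{0.99}}\frac1{16+2(R+t)/L}.$$
If $L\ge T^{0.95}$, the first $\lfloor T^{0.95}\rfloor$ terms are each at least $1/20$, contradicting $R\le T^{0.9}$. So $L<T^{0.95}$, and comparison with an integral gives
$$R\ge\frac L2\ln\frac{T^{0.99}}{8L+R+1}\ge\frac L2\ln\frac{T^{0.04}}{10}\ge\frac{L\ln T}{100}.\qquad∎$$

### 3.6 The final regret bounds

*Proof of Theorem 4.* We prove an inequality for every non-increasing rule and every $m\ge0$. Let $\tau=\lfloor T/4\rfloor$, and let $\alpha$ be the step size in round $\tau$ of the charging play. The adversary proceeds in three phases.

1. Charge for $\tau$ rounds. This gains at least $-c\tau$ and leaves the charge $cA_\tau\ge c\alpha\tau$.
2. Hold for $\tau$ rounds, stopping early once a step smaller than $\alpha/2$ has been used.
3. Discharge for $2\tau$ rounds.

If a step smaller than $\alpha/2$ occurred in phase 2, then phase 3 gains at least $2c\tau$, and the total gain is at least $c\tau$. Otherwise each of the $\tau$ rounds of phase 2 gains at least $c^2\min\{1,c\alpha^2\tau/2\}$, and phase 3 gains at least $c\tau$. In both cases,
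$$R\ge c^2\tau\min\{1,\ c\alpha^2\tau/2\}.\tag{10}$$
Theorem 4 is the case $m=0$, $\alpha=\eta$. ∎

*Proof of Theorem 3.* The upper bounds follow from Proposition 6 and the trivial bound $T$.

For the two lower bounds on regret, use $\mathcal K_m$ with $m=\lfloor(\vartheta-5)/2\rfloor\ge\vartheta/9$. Both bounds are $o(T^{0.9})$ for $\vartheta\le T^{1/3}$, so we may assume $R\le T^{0.9}$.

*Regret, non-increasing rules.* Keep $\tau$ and $\alpha$ as above. By (10), $\alpha^2T^2=O(R)$. Charging for $\tau$ rounds and then discharging for $3\tau$ rounds shows that
$$R\ge c\min\{3\tau,A_\tau/\alpha\}-c\tau.$$
Since $R<2c\tau$, it follows that $A_\tau\le\alpha(\tau+R/c)$. The first $\tau$ steps are all at least $\alpha$, so for $t\le\tau$,
$$A_t\le A_\tau-(\tau-t)\alpha\le(\alpha/c)(R+t).$$
Proposition 8 gives $R=\Omega(\vartheta\ln T/\alpha)$. Multiplying the square of this bound by $R=\Omega(\alpha^2T^2)$ gives $R^3=\Omega((\vartheta T\ln T)^2)$.

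*Regret, all rules.* Let $t\le T^{0.99}$. Charge for $t$ rounds, reaching $\bar q=cA_t$. In each of the next $\lfloor T/2\rfloor$ rounds, lower the charge by $\min\{c\eta,\bar q/T\}$, where $\eta$ is that round's step size. The charge stays at least $\bar q/2$. By (5), each of these rounds gains at least
$$c\min\Big\{1,\frac{A_t}{\eta T}\Big\}+c^2\min\Big\{1,\frac{c\eta A_t}2\Big\}\ \ge\ \frac{c^3}2\min\Big\{1,\frac{A_t}{\sqrt T}\Big\}.$$
Here the first term suffices when $\eta\le T^{-1/2}$, and the second suffices otherwise. Therefore
$$R+t\ge(c^3/6)\min\{T,A_t\sqrt T\}.$$
Since $R+t=o(T)$, we get $A_t\le6(R+t)/(c^3\sqrt T)$. Proposition 8 now gives $R=\Omega(\vartheta\sqrt T\ln T)$.

*Adaptive regret, non-increasing rules.* Charge for $\tau$ rounds and then discharge for $\tau$ rounds. The regret over the second interval is at least $\min\{c\tau,cA_\tau/\alpha\}=c\tau$.

*Adaptive regret, all rules.* Use $\mathcal K_1\times\mathcal K_1$, which has barrier parameter $14$ and diameter $\sqrt8$. Apply the construction of Proposition 7 in both factors, using one fixed point for their common step size. The joint gradient has norm at most $\sqrt2/4=1/\Delta$.

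Let $N=\lfloor T/(\log_2T+2)\rfloor$, and divide time into blocks of length $N$. We show that some block has regret at least $cN/2$.

In the first block, charge both factors. If the steps in this block sum to at most $1$, then (6) gives regret at least $N/9$. Otherwise both charges exceed $c$.

In each later block, select the factor with the larger charge $q$ at the start of the block. Discharge it at half speed, $q_{t+1}=\max\{0,q_t-c\eta_t/2\}$, and charge the other factor. Compare with $u^+$ in the selected factor and with $u^-$ in the other. If the selected factor is not emptied, (5) and (6) give regret at least $cN/2$ over the block. If it is emptied, the other factor has acquired charge at least $2q$.

So unless some block has regret at least $cN/2$, the larger charge doubles more than $\log_2T$ times and exceeds $cT$. This is impossible, because a charge grows by at most $c$ per round. ∎

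**Remark (longer steps).** The restriction $\eta_t\le1$ can be replaced by the weaker condition $\|x_{t+1}-x_t\|_{x_t}\le1/2$, which allows Dikin's normalized step. To see this, append a coordinate $z\in[0,1]$ with its logarithmic barrier. Give it gradient $1/8$ when $z\ge1/2$ and $-1/8$ otherwise, and divide all other gradients by $32$.

Then $|z-1/2|\le1/4$ throughout, so $\|g_t\|^*_{x_t}\ge1/(8\sqrt{32})$ and $\eta_t\le32$. The original coordinates thus follow a rule with steps $\eta_t/32\le1$. The new coordinate has nonnegative regret against $1/2$ in every round. All four lower bounds follow for $\vartheta\ge16$.

**Remark (polytopes).** No fixed polytope $\{\mathbf Ax\ge\mathbf b\}$ with its logarithmic barrier could serve in Theorem 4. Let $s_i$ be the slacks, $D=\operatorname{diag}(s_i^{-2})$, and $y=D\mathbf A(\mathbf A^\top D\mathbf A)^{-1}g_t$. The matrix defining $y$ is bounded uniformly over positive diagonal $D$ [16]. The error in Proposition 5 is
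$$e=-\eta^2\sum_i\frac{s_iy_i^2}{1-\eta s_iy_i}\,\mathbf a_i,$$
and $|\eta s_iy_i|\le1/2$ by (2). Hence $\|e\|=O(\eta^2)$. A constant step then has regret $O(\sqrt{T\log T})$, with a constant that depends on the conditioning of the polytope.

## 4 An adaptive algorithm

### 4.1 The algorithm and its performance

By Theorem 3, good adaptive regret requires a change of direction. We add a multiple of the identity to the Hessian, as in [7] and in the soft-threshold Dikin walk [12]. We also keep a linear estimate $v_t$ of $\nabla\beta(x_t)$, so that the discretization error of one round is corrected in the next. Shrinking $v_t$ in every round prevents a large charge from building up.

In this section we scale the space so that $G=\Delta=1$, and we assume $\vartheta\le T^2$. Set
$$\gamma=\tfrac1{16}(\vartheta T)^{-1/3},\qquad\eta=[T(1+\gamma\vartheta)]^{-1/2},\qquad\lambda=256\eta^2.$$
Then $\gamma\sqrt\vartheta\le1/16\le\gamma T$.

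> **Algorithm 2**
>
> 1. Choose any $x_1\in\operatorname{int}\mathcal K$ and set $v_1=\nabla\beta(x_1)$.
> 2. For $t=1,\dots,T$: play $x_t$, observe $g_t$, and solve
> $$(I+\lambda H_t)\,h_t=-\eta g_t+\lambda\,[(1-\gamma)v_t-\nabla\beta(x_t)].$$
> Set $x_{t+1}=x_t+h_t$ and $v_{t+1}=\nabla\beta(x_t)+H_th_t$.

**Theorem 9.** *Algorithm 2 plays interior points, and its adaptive regret is*
$$O\Big(\sqrt T+(\vartheta T)^{1/3}\ln\big(2+\|\nabla\beta(x_1)\|\big)\Big).$$
*In particular, if $T\ge\vartheta^2$ and $x_1$ is the analytic center, the adaptive regret has the minimax order $O(\sqrt T)$.*

### 4.2 Validity

**Proposition 10.** *For every $t$, the point $x_t$ is interior, and*
$$\|v_t-\nabla\beta(x_t)\|^*_{x_t}\le\tfrac19,\qquad\|h_t\|^2+\lambda\|h_t\|_{x_t}^2\le\lambda/16.$$

*Proof.* The assertions on $x_t$ and $v_t$ hold for $t=1$. Assume them for $t$, and put $\nu=(\|h_t\|^2/\lambda+\|h_t\|^2_{x_t})^{1/2}$. Take the inner product of the linear system with $h_t/\lambda$, and use $\|\nabla\beta(x_t)\|^*_{x_t}\le\sqrt\vartheta$. This gives
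$$\nu^2\le\Big(\frac\eta{\sqrt\lambda}+\frac19+\gamma\sqrt\vartheta\Big)\nu\le\frac\nu4.$$
Hence $\nu\le1/4$, and $x_{t+1}$ is interior. Corollary 2 with $r\le1/4$ gives $\|v_{t+1}-\nabla\beta(x_{t+1})\|^*_{x_{t+1}}\le1/9$. ∎

### 4.3 A bound on the barrier gradients

**Proposition 11.** *For every $t$ and every $u\in\mathcal K$,*
$$v_t^\top(x_t-u)\ge-2\vartheta,\qquad\nabla\beta(x_t)^\top(x_t-u)\le2\|v_t\|+\vartheta.$$
*Moreover, $\lambda\|v_t\|\le6\eta/\gamma$ for all $t\ge t_0=1+\gamma^{-1}\ln(1+16\|\nabla\beta(x_1)\|)$.*

*Proof.* Let $P=\nabla\beta(x_t)^\top(x_t-u)$, $\rho=\|u-x_t\|_{x_t}$ and $z=(x_t+u)/2$. Since $z-x_t=u-z$, parts (ii) and (iii) of Proposition 1 give
$$\rho/2-1\le[\nabla\beta(z)-\nabla\beta(x_t)]^\top(z-x_t)\le\vartheta+P/2.$$
Thus $\rho\le P+4\vartheta$. By Proposition 10,
$$\|v_t\|\ge v_t^\top(x_t-u)\ge P-\rho/9\ge(8P-4\vartheta)/9.$$
Since $P\ge-\vartheta$, both displayed claims follow.

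The update of Algorithm 2 can be written as
$$\lambda v_{t+1}=(1-\gamma)\lambda v_t-\eta g_t-h_t.\tag{11}$$
By Proposition 10, $\|h_t\|\le4\eta$. Hence $\lambda\|v_t\|\le e^{-\gamma(t-1)}\lambda\|v_1\|+5\eta/\gamma$. Since $\lambda\gamma/\eta\le16$, the first term is at most $\eta/\gamma$ for $t\ge t_0$. ∎

### 4.4 The final regret bound

*Proof of Theorem 9.* Fix $u\in\mathcal K$, and put $\xi_k=\lambda v_k^\top(x_k-u)$ and $d_k=\frac12\|x_k-u\|^2$. By (11),
$$\eta\,\ell_k(u)=(1-\gamma)\xi_k-\xi_{k+1}+\lambda v_{k+1}^\top h_k+d_k-d_{k+1}+\tfrac12\|h_k\|^2.$$
By the definition of $v_{k+1}$ and the convexity of $\beta$,
$$v_{k+1}^\top h_k\le\beta(x_{k+1})-\beta(x_k)+\|h_k\|_{x_k}^2.$$
Sum over an interval $[s,t]$ with $s\ge t_0$, and apply Proposition 10:
$$\eta\sum_{k=s}^t\ell_k(u)\le\frac12+\Big[\xi_s-\xi_{t+1}-\gamma\sum_{k=s}^t\xi_k\Big]+\lambda\,[\beta(x_{t+1})-\beta(x_s)]+\frac{\lambda T}{16}.$$
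By Proposition 11, the first bracket is at most $6\eta/\gamma+2\lambda\vartheta(1+\gamma T)$. By convexity and Proposition 11, applied with $x_s$ in place of $u$,
$$\lambda\,[\beta(x_{t+1})-\beta(x_s)]\le\lambda\nabla\beta(x_{t+1})^\top(x_{t+1}-x_s)\le12\eta/\gamma+\lambda\vartheta.$$
Dividing by $\eta$ and using $\gamma T\ge1/16$, we obtain
$$\begin{aligned}\sum_{k=s}^t\ell_k(u)&\le\frac1{2\eta}+\frac{18}\gamma+16\eta T+256\eta\vartheta(3+2\gamma T)\\&=O\Big(\sqrt{T(1+\gamma\vartheta)}+\frac1\gamma\Big)=O\big(\sqrt T+(\vartheta T)^{1/3}\big).\end{aligned}$$
The rounds before $t_0$ add at most $t_0$ to the regret over any interval. ∎
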